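\documentclass[letterpaper,12pt]{article}
\usepackage{times,amsmath,amsthm,amssymb,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\np}{\ensuremath{\mathrm{NP}}}
\newcommand{\conp}{\ensuremath{\mathrm{coNP}}}
\newcommand{\sharpp}{\ensuremath{\mathrm{\#P}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}

\title{The Complexity of Verifying Proportionality Degree and EJR\\ in Two and Three Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study approval elections in which voters and candidates are points in $\R^d$. Either each voter approves the candidates within her own radius, or each candidate is approved by the voters within its own radius. For $d=1$ these are the candidate interval and voter interval domains, where proportionality is known to be easy to verify. We show that tractability extends to dimension two and no further. In the plane, under any norm, the positions of the candidates (respectively, of the voters) suffice to compute the proportionality degree of a committee, to test extended justified representation, and to count cohesive groups in polynomial time. From the ballots alone, the same tasks take quasi-polynomial time. In three-dimensional Euclidean space all of them are intractable, even if the whole embedding is given. Deciding if some committee has a given proportionality degree is in $\np$ for $d=2$ and is $\np^\np$-complete for $d=3$.
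\end{abstract}

\section{Introduction}

Suppose that a town is to build $k$ playgrounds and that each of its $n$ residents approves the sites within the distance she is willing to walk. Once the sites are announced, the residents may ask if the choice was proportional. The usual answer refers to \emph{$\ell$-cohesive groups}, that is, to groups of at least $\ell n/k$ voters with at least $\ell$ commonly approved candidates. \emph{Extended justified representation} (EJR) requires that someone in each such group approves $\ell$ winners~\cite{ABC17}. The \emph{proportionality degree} (PD) records how many winners the members of such a group approve on average, in the worst case~\cite{AEH18,Sko21}.

Both notions are hard to evaluate. Testing EJR is $\conp$-complete~\cite{ABC17}. Janeczko and Faliszewski~\cite{JF22} proved the same for PD, and showed that finding a cohesive group is $\np$-hard and that counting such groups is $\sharpp$-hard. They wanted to solve these problems in order to compare voting rules by the PDs of their committees and to sample cohesive groups. They obtained polynomial-time algorithms for candidate interval and voter interval elections, that is, for a town with a single street.

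The natural next case is the plane, which is also a standard setting for experiments with committee rules. There are reasons to expect hardness. Many $\np$-hard rules stay $\np$-hard in two-dimensional Euclidean elections~\cite{GBSF21,SSX22}. Moreover, the algorithms for the line rely on there being polynomially many intersections of ballots. If $m$ candidates form a regular polygon and each of them is the only candidate missed by some voter's disk, then all $2^m$ sets of candidates are such intersections.

We show that the plane is nevertheless tractable. We consider two models of Godziszewski et al.~\cite{GBSF21}: \emph{voter-range} (VR) elections, where each voter has her own radius, and \emph{candidate-range} (CR) elections, where each candidate has one. Our results are as follows.
\begin{enumerate}
\item For two-dimensional VR and CR elections, under any norm, we compute the exact PD of a committee, test EJR, and count cohesive groups in polynomial time. We also sample cohesive groups uniformly in expected polynomial time. Besides the ballots, the algorithms need only the positions of the candidates (for VR) or of the voters (for CR).

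\item If no positions are known, the same problems can be solved for these elections in quasi-polynomial time. The algorithm does not look for an embedding, and its answers are correct on every election. Geometry is used only to bound its running time.

\item For three-dimensional Euclidean VR and CR elections, verifying PD or EJR is $\conp$-complete and counting cohesive groups is $\sharpp$-complete, even if the embedding is given. The same step in dimension takes the problem of deciding if a committee with a given PD exists from $\np$ to $\np^\np$-completeness.
\end{enumerate}
The positive results come from one structural fact. In the plane, the generating function of all pairs consisting of a group of voters and a set of candidates that they all approve satisfies a recursion of polynomial size.

\section{Preliminaries}

We let $[t]=\{1,\dots,t\}$. An election $E=(C,V)$ has $m\ge1$ candidates and $n\ge1$ voters. The ballot of voter $v$ is $A(v)\subseteq C$, and $A(c)$ is the set of voters who approve candidate $c$. For $S\subseteq V$, we write $C(S)$ for the set of candidates approved by all members of $S$. A \emph{subelection} is a pair $(R,U)$ with $R\subseteq C$ and $U\subseteq V$, where the ballots are restricted to $R$.

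\paragraph{Proportionality.}
Fix a committee size $k$ and $\ell\in[k]$. A group $S\subseteq V$ is \emph{$\ell$-cohesive} if $|S|\ge \ell n/k$ and $|C(S)|\ge\ell$. The \emph{satisfaction} of $v$ with a size-$k$ committee $W$ is $|A(v)\cap W|$. The committee provides EJR if, for all $\ell$, every $\ell$-cohesive group has a member with satisfaction at least $\ell$. It has PD $f\colon[k]\to\mathbb{Q}$ if, for all $\ell$, every $\ell$-cohesive group has average satisfaction at least $f(\ell)$. The PD $f(\ell)=\ell$ is called \emph{perfect}. To \emph{compute the PD of $W$} is to find, for each $\ell$, the least average satisfaction of an $\ell$-cohesive group, or to report that there is no such group.

\paragraph{Computational Problems.}
We use the problems of~\cite{JF22}. \textsc{Cohesive-Group} asks, given $E$, $k$, and $\ell$, if there is an $\ell$-cohesive group, and \textsc{\#Cohesive-Group} asks how many there are. \textsc{PD-Failure} asks if some $\ell$-cohesive group has average satisfaction with a given committee below a given threshold. \textsc{PD-Verification} asks if a given committee has a given PD, and \textsc{PD-Committee} asks if some size-$k$ committee does.

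\paragraph{Spatial Elections.}
The following models are those of~\cite{GBSF21}, except that we allow any norm.

\begin{definition}
An election is \emph{$d$D-VR} if there are a norm on $\R^d$, a position $p(z)\in\R^d$ for each $z\in C\cup V$, and a radius $r_v\ge 0$ for each voter, such that $v$ approves $c$ exactly if $\|p(v)-p(c)\|\le r_v$. It is \emph{$d$D-CR} if the same holds with a radius $r_c$ for each candidate in place of $r_v$. It is \emph{Euclidean} if the norm is the Euclidean one.
\end{definition}

Elections with a common radius belong to both classes. For $d=1$ we get the candidate interval and voter interval domains~\cite{EL15}. A VR election is given \emph{with positions} if the input includes rational positions of the candidates in some such representation. For a CR election, the phrase refers to the positions of the voters. Exchanging the roles of voters and candidates turns CR elections into VR ones; we call this \emph{transposition}.

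\paragraph{Related Work.}
The closest algorithms are the one-dimensional ones of~\cite{JF22}. We know of no earlier polynomial-time algorithm for these problems in the Euclidean plane, even for a common radius. For unrestricted elections, Ai and Tao~\cite{AT26} proved that \textsc{PD-Committee} is $\np^\np$-complete, already for the perfect PD. Our hardness result for this problem uses a PD function that depends on the instance, but it holds in dimension three. Another response to hard verification is to change the axiom, as Brill and Peters~\cite{BP23} do with EJR+. We keep the original definitions. The tools that we borrow from geometry and learning theory are credited where they are used.

\section{Counting Cohesive Groups in the Plane}

A \emph{biclique} of a subelection $(R,U)$ is a pair of possibly empty sets $T\subseteq R$ and $S\subseteq U$ with $T\subseteq C(S)$. We take a variable $x_v$ for each voter and a variable $y_c$ for each candidate, and define
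\[
 Z(R,U)=\sum_{\text{bicliques }(T,S)}\ \prod_{c\in T}y_c\prod_{v\in S}x_v ,
 \qquad
 \pi(U)=Z(\emptyset,U)=\prod_{v\in U}(1+x_v).
\]
Two rules help in computing $Z$. First, for each $c\in R$ we can \emph{branch} on whether $c\in T$:
\begin{equation}\label{eq:branch}
 Z(R,U)=Z(R\setminus\{c\},U)+y_c\,Z(R\setminus\{c\},U\cap A(c)).
\end{equation}
Second, bicliques are the independent sets of the \emph{disapproval graph}, which joins each voter to the candidates that she does not approve. Hence $Z$ is the product of its values on the connected components of this graph.

A \emph{program} for $Z(E)$ is a sequence of additions and multiplications that starts from $1$ and the variables, ends with $Z(E)$, and in which every intermediate result is a multilinear polynomial with coefficients in $\{0,1\}$. Our main theorem is the following one.

\begin{theorem}\label{thm:main}
Given a 2D-VR or 2D-CR election $E$ with positions, one can construct a program for $Z(E)$ in polynomial time.
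\end{theorem}

\subsection{Non-Alternating Ballots}

\begin{definition}
Two subsets $X,X'$ of a linearly ordered set \emph{alternate} if there are elements $i_1<i_2<i_3<i_4$ with $i_1,i_3\in X\setminus X'$ and $i_2,i_4\in X'\setminus X$, or vice versa. A family is \emph{non-alternating} if no two of its members alternate. A subelection is non-alternating if its ballots are so for some order of its candidates.
\end{definition}

Such families are also called ABAB-free or chord separated. Ackerman, Keszegh, and P\'alv\"olgyi~\cite{AKP20} related them to pseudo-disks with a common point. We need a special case of this connection, with an explicit order.

\begin{lemma}\label{lem:radial}
Let $o$ be a candidate in a 2D-VR election. Order the candidates $c$ by the angle of $p(c)-p(o)$ in $[0,2\pi)$, with ties and zero vectors handled arbitrarily. Then the ballots of the voters in $A(o)$ are non-alternating.
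\end{lemma}

\begin{proof}
Enlarge the radii slightly, so that the ballots stay the same and no candidate is on the boundary of a ball. Both properties survive if we replace the norm by $\|\cdot\|+\varepsilon\|\cdot\|_2$ for a small $\varepsilon>0$. This norm is strictly convex, and in a strictly convex normed plane the boundaries of two distinct balls share at most two points (see, e.g., \cite{MSW01}).

Let $u,v\in A(o)$. Both their balls have $p(o)$ in the interior. Let $\delta(\theta)$ be the distance from $p(o)$ to the boundary of $u$'s ball in direction $\theta$, minus the analogous distance for $v$. This is a continuous function on the circle. It is positive at the angle of each candidate in $A(u)\setminus A(v)$ and negative at the angle of each candidate in $A(v)\setminus A(u)$. If the two ballots alternated, then $\delta$ would have at least four zeros, and two distinct balls would share four boundary points.
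\end{proof}

This is all the geometry that we use. The next step is to enlarge the family of ballots. Write $\Phi_d(M)=\sum_{i=0}^d\binom{M}{i}$.

\begin{theorem}[Galashin {\cite[Theorem~1.2]{Gal18}}]\label{thm:galashin}
Every inclusion-maximal non-alternating family of subsets of an $M$-element ordered set has exactly $\Phi_3(M)$ members.
\end{theorem}

The next lemma follows by standard arguments, which we give in Appendix~\ref{app}.

\begin{lemma}\label{lem:complete}
Given a non-alternating family of subsets of an ordered set $\Omega$, one can compute in polynomial time an inclusion-maximal non-alternating family $\M$ that contains it and, for each three-element set $\tau\subseteq\Omega$, a set $B_\tau\supseteq\tau$ such that $B_\tau\setminus Y\in\M$ for all $Y\subseteq\tau$.
\end{lemma}

One may think of $B_\tau$ as the disk whose boundary passes through the three points of $\tau$. By moving such a disk slightly we can drop any of the three.

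\subsection{The Recursion}\label{sec:recursion}

Fix a subelection with voter set $U$ and candidate set $[N]$, $N\ge1$, which is non-alternating for the natural order. Let $\Omega=\{0,\dots,N+1\}$, and regard $0$ and $N+1$ as approved by everyone; this creates no alternation. Apply Lemma~\ref{lem:complete} to these ballots. For $a<c$ we write $(a,c)$ and $[a,c]$ for the open and closed intervals of $\Omega$, and we abbreviate $B_{\{a,b,c\}}$ as $B_{abc}$.

\begin{lemma}\label{lem:side}
Let $i<j$ be two elements of a triple $\tau$, and let voter $v$ approve both. Then $B_\tau\setminus A(v)$ lies entirely in $(i,j)$ or entirely outside $[i,j]$.
\end{lemma}

\begin{proof}
Otherwise $A(v)$ and $B_\tau\setminus\{i,j\}$ alternate, although both belong to $\M$.
\end{proof}

Let $a<c$. A \emph{cap} of $(a,c)$ is a set $X\cap(a,c)$, where $a,c\in X$ and $X\setminus Y\in\M$ for all $Y\subseteq\{a,c\}$. For each $b\in(a,c)$, both $P_b=B_{abc}\cap(a,c)$ and $P_b\setminus\{b\}$ are caps of $(a,c)$.

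\begin{lemma}\label{lem:caps}
The caps of $(a,c)$ form a chain under inclusion. Every nonempty cap equals $P_b$ for some $b\in(a,c)$. If the interval $(a,c)$ is nonempty, then it is itself a cap.
\end{lemma}

\begin{proof}
Suppose that caps $P$ and $P'$, defined by $X$ and $X'$, are incomparable. By symmetry we may take $i\in P\setminus P'$ and $j\in P'\setminus P$ with $i<j$. Then $X'\setminus\{c\}$ and $X\setminus\{a\}$ alternate on $a<i<j<c$, a contradiction.

A cap that contains $b$ is comparable with $P_b\setminus\{b\}$, so it contains $P_b$. Thus each cap $P$ equals $\bigcup_{b\in P}P_b$. Also, $(a,c)=\bigcup_{b\in(a,c)}P_b$. Since the sets $P_b$ form a chain, every nonempty union of them is one of them.
\end{proof}

For a cap $P$ of $(a,c)$, let $U(a,c,P)$ be the set of voters in $U$ who approve $a$ and $c$, but do not approve all of $P$. Define
\[
 F(a,c,P)=Z\bigl(P,\,U(a,c,P)\bigr).
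\]
In particular, $F(a,c,\emptyset)=1$. The next lemma shows that one branching step leads from such a subelection to subelections of the same kind.

\begin{lemma}\label{lem:rec}
Let $a<b<c$ and $P=B_{abc}\cap(a,c)$. Set $P_0=P\setminus\{b\}$, $P_{\mathrm L}=P\cap(a,b)$, and $P_{\mathrm R}=P\cap(b,c)$. These are caps of $(a,c)$, $(a,b)$, and $(b,c)$, respectively, and
\begin{equation}\label{eq:rec}
 F(a,c,P)=\pi\bigl(U(a,c,P)\setminus U(a,c,P_0)\bigr)\,F(a,c,P_0)
 +y_b\,F(a,b,P_{\mathrm L})\,F(b,c,P_{\mathrm R}).
\end{equation}
\end{lemma}

\begin{proof}
We already noted that $P_0$ is a cap, and $X=B_{abc}$ witnesses that $P_{\mathrm L}$ and $P_{\mathrm R}$ are caps. Apply~\eqref{eq:branch} to candidate $b$. The first term is $Z(P_0,U(a,c,P))$. The voters in $U(a,c,P)\setminus U(a,c,P_0)$ approve all of $P_0$, so they are isolated in its disapproval graph. This gives the first term of~\eqref{eq:rec}.

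The second term is $y_b\,Z(P_{\mathrm L}\cup P_{\mathrm R},U')$, where $U'=U(a,c,P)\cap A(b)$. Let $U_{\mathrm L}=U(a,b,P_{\mathrm L})$ and $U_{\mathrm R}=U(b,c,P_{\mathrm R})$. A voter in $U'$ approves $a$, $b$, and $c$, and misses a member of $P_{\mathrm L}$ or of $P_{\mathrm R}$. Hence $U'\subseteq U_{\mathrm L}\cup U_{\mathrm R}$.

Conversely, a voter in $U_{\mathrm L}$ approves $a$ and $b$, and misses a member of $B_{abc}$ in $(a,b)$. By Lemma~\ref{lem:side}, she approves all of $B_{abc}$ outside $[a,b]$, which includes $c$ and $P_{\mathrm R}$. So she belongs to $U'$ and not to $U_{\mathrm R}$. Symmetrically, each voter in $U_{\mathrm R}$ belongs to $U'$ and approves all of $P_{\mathrm L}$. Thus $U'$ is the disjoint union of $U_{\mathrm L}$ and $U_{\mathrm R}$, and no disapproval edge joins $(P_{\mathrm L},U_{\mathrm L})$ to $(P_{\mathrm R},U_{\mathrm R})$. The second term factors as claimed.
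\end{proof}

The recursion builds the set $T$ one triangle at a time, much as one builds a farthest-point Delaunay triangulation. In this it resembles the dynamic programs for optimal convex polygons of Eppstein et al.~\cite{EORW92}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Transposition only renames the variables of $Z$, so let $E$ be 2D-VR, with $C=\{c_1,\dots,c_m\}$. Repeated use of~\eqref{eq:branch} gives
\[
 Z(E)=\pi(V)+\sum_{i=1}^m y_{c_i}\,Z\bigl(\{c_{i+1},\dots,c_m\},\,A(c_i)\bigr).
\]
For $i=m$ the last factor is $\pi(A(c_m))$. For each $i<m$, Lemma~\ref{lem:radial} with $o=c_i$ gives an order in which the corresponding subelection is non-alternating. Write this subelection as $([N],U)$ and compute the sets $B_\tau$. By Lemma~\ref{lem:caps}, $[N]$ is a cap of $(0,N+1)$, and
\[
 Z([N],U)=\pi\bigl(U\setminus U(0,N+1,[N])\bigr)\,F(0,N+1,[N]).
\]
By the same lemma, there are $O(N^3)$ triples $(a,c,P)$ with $P$ a cap of $(a,c)$, and~\eqref{eq:rec} applies whenever $P\neq\emptyset$. We process them in the order of increasing $|P|$, using $O(n)$ operations for each. The whole program has length $O(m^4n)$. Each intermediate result is a sum of monomials of distinct bicliques, as required.
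\end{proof}

\subsection{From Bicliques to Groups}

A group of voters may take part in many bicliques. A substitution removes this multiplicity.

\begin{lemma}\label{lem:table}
Suppose that we are given a program for $Z(E)$ of length $L$, a set $U\subseteq V$, and weights $w\colon V\to\{0,\dots,m\}$. In time $L\cdot(n+m)^{O(1)}$ we can compute, for all $s,j,q$, the number $g(s,j,q)$ of groups $S\subseteq U$ with $|S|=s$, $|C(S)|=j$, and $\sum_{v\in S}w(v)=q$.
\end{lemma}

\begin{proof}
Substitute $y_c=z-1$ for each candidate, $x_v=x\,t^{w(v)}$ for $v\in U$, and $x_v=0$ for $v\notin U$. Since $\sum_{T\subseteq C(S)}(z-1)^{|T|}=z^{|C(S)|}$, the result is $\sum g(s,j,q)\,x^sz^jt^q$. Run the program on polynomials in $x,z,t$. Every intermediate result has polynomial degree and coefficients of absolute value at most $2^n3^m$, so each operation takes polynomial time.
\end{proof}

\begin{theorem}\label{thm:count}
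For 2D-VR and 2D-CR elections with positions, \textsc{Cohesive-Group} and \textsc{\#Cohesive-Group} can be solved in polynomial time. If $\ell$-cohesive groups exist, then a uniformly random one can be generated in expected polynomial time.
\end{theorem}

\begin{proof}
To count, take $U=V$ and sum $g(s,j,q)$ over $s\ge\ell n/k$, $j\ge\ell$, and all $q$. More generally, we can count the $\ell$-cohesive groups $S$ with $S_0\subseteq S\subseteq U$: we let $w$ be the indicator function of $S_0$ and keep only $q=|S_0|$. To sample, we use the usual self-reduction~\cite{JVV86}. We go through the voters and include each one with its conditional probability given the earlier choices, which is a ratio of two such counts.
\end{proof}

\section{Computing the PD of a Committee in the Plane}

If the weights are the voters' satisfactions, then Lemma~\ref{lem:table} gives the entire distribution of average satisfaction over the $\ell$-cohesive groups. The PD is the least value in its support.

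\begin{theorem}\label{thm:pd}
For 2D-VR and 2D-CR elections with positions, one can compute the PD of a given committee $W$, and test if $W$ provides EJR, in polynomial time. In particular, \textsc{PD-Failure} and \textsc{PD-Verification} can be solved in polynomial time.
\end{theorem}

\begin{proof}
Use Lemma~\ref{lem:table} with $U=V$ and $w(v)=|A(v)\cap W|$. The least average satisfaction of an $\ell$-cohesive group is
\[
 \min\{\,q/s : g(s,j,q)>0,\ s\ge\ell n/k,\ j\ge\ell\,\}.
\]
For EJR, use the lemma once for each $\ell$, with $U$ being the set of voters whose satisfaction is below $\ell$. EJR fails exactly if, for some $\ell$, we have $g(s,j,q)>0$ with $s\ge\ell n/k$ and $j\ge\ell$.
\end{proof}

\begin{corollary}\label{cor:np}
\textsc{PD-Committee} restricted to 2D-VR or 2D-CR elections is in $\np$, even if no positions are given.
\end{corollary}

\begin{proof}
The proof of Theorem~\ref{thm:main} uses the positions only to obtain the orders from Lemma~\ref{lem:radial}. We guess a committee together with these orders, check that the relevant ballots do not alternate, and proceed as in Theorem~\ref{thm:pd}.
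\end{proof}

\section{Dealing With Unknown Positions}

Sites of playgrounds are public, but positions in a space of opinions usually are not. Recovering a Euclidean embedding from preferences is $\np$-hard already in the plane~\cite{Pet17}. In this section we do without an embedding.

\begin{theorem}\label{thm:blind}
There is a deterministic algorithm that, given only the ballots of an arbitrary election $E$, outputs a program for $Z(E)$. It runs in time $m^{O(\log^2 m)}\,n^{O(1)}$ if $E$ is 2D-VR, and in time $n^{O(\log^2 n)}\,m^{O(1)}$ if $E$ is 2D-CR. Consequently, for such elections all the tasks from Theorems~\ref{thm:count} and~\ref{thm:pd} can be performed without positions within these bounds (in expectation, for sampling).
\end{theorem}

We adapt the rank of decision trees, and the search for trees of small rank, from Ehrenfeucht and Haussler~\cite{EH89}. For a subelection $H=(R,U)$ and $c\in R$, let $H-c=(R\setminus\{c\},U)$ and $H/c=(R\setminus\{c\},U\cap A(c))$. By the components of $H$ we mean those of its disapproval graph.

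\begin{definition}
Let $r\ge0$. A subelection $H$ has \emph{rank at most $r$} if (i) it has no candidates, or (ii) it is disconnected and all its components have rank at most $r$, or (iii) it has a candidate $c$ such that $H-c$ has rank at most $r$ and $H/c$ has rank at most $r-1$.
\end{definition}

\begin{lemma}\label{lem:search}
There is an algorithm that constructs a program for $Z(E)$ in time $m^{2r}(n+m)^{O(1)}$, where $r$ is the rank of $E$.
\end{lemma}

\begin{proof}
We first show, by induction on the size of $H$, that if $H$ has rank at most $r$ then so does each of its subelections $H'$. Case (i) is clear. In case (ii), each component of $H'$ is a subelection of a component of $H$. In case (iii), either $c$ is not in $H'$ and $H'$ is a subelection of $H-c$, or $H'-c$ and $H'/c$ are subelections of $H-c$ and $H/c$.

The following procedure $\textsc{Solve}(H,r)$ either computes $Z(H)$ or fails.
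\begin{enumerate}
\item If $r<0$, fail. Otherwise, if $H=(\emptyset,U)$, return $\pi(U)$.
\item If $H$ is disconnected, solve each component with parameter $r$ and return the product. Fail if any of these calls fails.
\item Otherwise, call $\textsc{Solve}(H/c,r-1)$ for each candidate $c$ until some call succeeds, and fail if none does. For this $c$, call $\textsc{Solve}(H-c,r)$. If this call fails, then fail without trying other candidates. If not, combine the two results using~\eqref{eq:branch}.
\end{enumerate}
Every returned answer is correct. By induction, the procedure succeeds if $H$ has rank at most $r$. Indeed, in Step~2 all components have rank at most $r$. In Step~3 case (iii) must hold, so some call succeeds, and $H-c$ has rank at most $r$ whichever $c$ is chosen.

Consider a call together with those of its descendants that have the same parameter $r$. Step~2 partitions the candidates and Step~3 removes one, so at most $m$ of these calls reach Step~3. Together they do polynomial work and make at most $m^2$ calls with parameter $r-1$. This gives the time bound. We try $r=0,1,\dots$ until we succeed, which happens for some $r\le m$.
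\end{proof}

Let $\rho(N)$ be the largest rank of a non-alternating subelection with at most $N$ candidates. We have $\rho(0)=0$. To bound $\rho$, we show that each set of candidates has a unique ``central'' piece in the decomposition behind~\eqref{eq:rec}. We then locate this piece by an argument of the kind that Yannakakis~\cite{Yan91} used for unambiguous certificates.

\begin{lemma}\label{lem:rank}
For $N\ge1$ we have $\rho(N)\le\rho(\lfloor N/2\rfloor)+3\log_{12/11}(N+2)$. Hence $\rho(N)=O(\log^2(N+1))$.
\end{lemma}

\begin{proof}
We use the setting of Section~\ref{sec:recursion}. Call an open interval \emph{heavy} if it has more than $N/2$ elements, and \emph{light} otherwise. A \emph{certificate} is a pair $(I,J)$ of one of two types:
\begin{enumerate}
\item $I=\{a,b,c\}$ and $J=B_{abc}$, where $a<b<c$, the interval $(a,c)$ is heavy, and $(a,b)$ and $(b,c)$ are light;
\item $I=\{a,c\}$ and $J=\Omega\setminus(a,c)$, where $(a,c)$ is heavy.
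\end{enumerate}
There are at most $(N+2)^3$ certificates. Below, $T$ ranges over the subsets of $\Omega$ that contain $0$ and $N+1$. We say that $T$ \emph{satisfies} $(I,J)$ if $I\subseteq T\subseteq J$.

\medskip\noindent\emph{Claim 1. For each certificate $(I,J)$, if we keep only the voters who approve all of $I$ and the candidates in $J\setminus I$, then every component has at most $N/2$ candidates.}

For type~2, fewer than $N/2$ candidates remain. For type~1, apply Lemma~\ref{lem:side} to $\{a,b\}$ and to $\{b,c\}$. The members of $J$ that a remaining voter misses lie all in $(a,b)$, all in $(b,c)$, or all outside $[a,c]$. Each of these three parts has at most $N/2$ candidates.

\medskip\noindent\emph{Claim 2. Every $T$ satisfies some certificate.}

Call a pair $\{a,c\}\subseteq T$ \emph{exposed} if $T\setminus X=\{a,c\}$ for some $X\in\M$. The set $[N]$ alternates with no subset of $\Omega$, so it is in $\M$ and $\{0,N+1\}$ is exposed. Among the exposed pairs $a<c$ with $(a,c)$ heavy, choose one with the least $c-a$, and let $X$ be its witness.

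If $T\cap(a,c)=\emptyset$, then $T$ satisfies a certificate of type~2. Otherwise, let $P_b$ be the smallest cap of $(a,c)$ that contains $T\cap(a,c)$; it exists by Lemma~\ref{lem:caps}. As $P_b\setminus\{b\}$ is also a cap, we have $b\in T$. If some $e\in T$ outside $[a,c]$ were missing from $B_{abc}$, then $X$ and $B_{abc}\setminus\{b\}$ would alternate on $a,b,c,e$. Hence $T\subseteq B_{abc}$. It follows that $\{a,b\}$ and $\{b,c\}$ are exposed, so both their intervals are light by our choice. Thus $T$ satisfies a certificate of type~1.

\medskip\noindent\emph{Claim 3. No $T$ satisfies two distinct certificates.}

Say that two pairs \emph{cross} if they can be written as $\{i_1,i_3\}$ and $\{i_2,i_4\}$ with $i_1<i_2<i_3<i_4$. Exposed pairs do not cross, because their witnesses would alternate. Suppose that $T$ satisfies $(I,J)$ and $(I',J')$. All pairs in a satisfied certificate of type~1 are exposed, and the pair in a satisfied certificate of type~2 crosses no pair from $T$. So no pair from $I$ crosses a pair from $I'$.

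The two heavy intervals $(a,c)$ and $(a',c')$ intersect, so they are nested, say $a\le a'<c'\le c$. If $(I,J)$ has type~2, then $T\cap(a,c)=\emptyset$ and $I'=\{a,c\}=I$. Otherwise, let $I=\{a,b,c\}$. Since $(a,b)$ and $(b,c)$ are light, we have $a'<b<c'$. As $\{a',c'\}$ crosses neither $\{a,b\}$ nor $\{b,c\}$, we get $a'=a$ and $c'=c$. Now $b\in T\cap(a',c')$, so $I'=\{a,b',c\}$ has type~1. If $b<b'$ then $\{a,b'\}$ crosses $\{b,c\}$, and the case $b'<b$ is symmetric. So $I'=I$ in all cases, and $I$ determines $J$.

\medskip
We now bound the rank. Let $Y$ and $D$ be disjoint subsets of $\Omega$ with $0,N+1\in Y$. Let $H(Y,D)$ consist of the candidates outside $Y\cup D$ and the voters who approve all of $Y$. Call a certificate \emph{live} if $Y\subseteq J$ and $I\cap D=\emptyset$. Each $T$ with $Y\subseteq T\subseteq\Omega\setminus D$ satisfies a certificate, and this certificate is live. So the number $L$ of live certificates is positive. We show, by induction on the number of its candidates, that $H(Y,D)$ has rank at most
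\[
 \rho(\lfloor N/2\rfloor)+\lfloor\log_{12/11}L\rfloor .
\]

If $L=1$, then both $Y$ and $\Omega\setminus D$ satisfy the only live certificate. Thus $I\subseteq Y$ and $\Omega\setminus D\subseteq J$, and the bound follows from Claim~1.

Let $L\ge2$. If $(I,J)$ and $(I',J')$ are distinct and live, then $Y\cup I\cup I'$ does not satisfy both, so $I\not\subseteq J'$ or $I'\not\subseteq J$. By averaging, some live $(I,J)$ has $I\not\subseteq J'$ for at least $(L-1)/2$ live certificates $(I',J')$. As $|I|\le3$, some $e\in I$ lies outside $J'$ for at least $(L-1)/6\ge L/12$ of them. By the definition of being live, $e\notin D$ and $e\notin Y$. We branch on $e$. The subelection $H(Y,D)-e=H(Y,D\cup\{e\})$ has at most $L$ live certificates, and $H(Y,D)/e=H(Y\cup\{e\},D)$ has at most $11L/12$. Case (iii) of the definition of rank completes the induction.

The lemma follows by taking $Y=\{0,N+1\}$ and $D=\emptyset$.
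\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blind}]
Let $E$ be 2D-VR. For each subelection $H$ and each of its candidates $c$, the subelection $H/c$ is non-alternating by Lemma~\ref{lem:radial}. Applying case (iii) repeatedly, we see that $E$ has rank at most $\rho(m)+1$. We run the algorithm of Lemma~\ref{lem:search} on $E$ and on its transpose in parallel, and stop when either run ends. Lemma~\ref{lem:rank} gives the time bounds. Finally, the proofs of Theorems~\ref{thm:count} and~\ref{thm:pd} use the positions only to obtain a program for $Z(E)$.
\end{proof}

\section{Moving to Three Dimensions}

In $\R^3$ a ball can miss any two points of a suitable set and contain all the others. We obtain such a set by inverting the moment curve, whose neighborliness is classic.

\begin{lemma}\label{lem:balls}
In time polynomial in $M$ one can compute rational points $p_1,\dots,p_M\in\R^3$ and, for all $i,j\in[M]$ (possibly equal), a Euclidean ball $K_{ij}$ with rational center and radius, such that $p_e\in K_{ij}$ exactly if $e\notin\{i,j\}$.
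\end{lemma}

\begin{proof}
Let $t_e=e/(10M)$, $\gamma(t)=(t,t^2,t^3)$, and $o=(0,\frac12,0)$. Set $p_e=(\gamma(t_e)-o)/\|\gamma(t_e)-o\|^2$. Fix $i$ and $j$, let $\sigma=t_i+t_j$, $\eta=t_it_j$, and $\beta=1+3\sigma^2-2\eta$, and consider
\begin{align*}
 \varphi(t)&=(t-t_i)^2(t-t_j)^2(t^2+2\sigma t+\beta)-(10M)^{-5}\\
 &=t^6+t^4+\alpha_3t^3+\alpha_2t^2+\alpha_1t+\alpha_0 .
\end{align*}
We have $\sigma\le0.2$, $\eta\le0.01$, and $1\le\beta\le1.12$. Hence $\varphi(t_e)$ is negative for $e\in\{i,j\}$ and positive for all other $e$. Also, $\alpha_2=\eta^2-4\sigma^2\eta+\beta(\sigma^2+2\eta)<0.1$ and $\alpha_0<\beta\eta^2<0.1$.

For $z\in\R^3$ let $\psi(z)=\|z\|^2+\alpha_1z_1+(\alpha_2-1)z_2+\alpha_3z_3+\alpha_0$. Then $\psi(\gamma(t))=\varphi(t)$ and $\psi(o)=-\frac14+\frac{\alpha_2}{2}+\alpha_0<0$. So $\psi(z)=\|z-o\|^2+\langle\xi,z-o\rangle-\nu$ for a rational vector $\xi$ and a rational $\nu>0$. Dividing by $\|z-o\|^2$ at $z=\gamma(t_e)$, we see that $\varphi(t_e)$ has the same sign as $1+\langle\xi,p_e\rangle-\nu\|p_e\|^2$. Thus the ball
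\[
 K_{ij}=\{z\in\R^3: 1+\langle\xi,z\rangle-\nu\|z\|^2\ge0\}
\]
contains the right points. Its center and squared radius are rational and have polynomial length. No $p_e$ is on its boundary, so its radius can be rounded to a rational of polynomial length.
\end{proof}

Our reductions use the classic encoding of cliques as bicliques (cf.~\cite{Joh87}). Let $G$ be a graph with vertex set $[N]$, let $2\le h\le N-2$, and let $\mu=\binom h2$. Using Lemma~\ref{lem:balls} with $M=N+1$, we define two \emph{base elections}, each with parameters $s$ and $\ell$.
\begin{description}
\item[VR.] Each vertex $i$ gives a \emph{vertex candidate} at $p_i$, and each edge $ij$ gives a voter with ball $K_{ij}$. We set $s=\mu$ and $\ell=N-h$.
\item[CR.] Each vertex $i$ gives a voter at $p_i$ and $\mu$ \emph{vertex candidates} with ball $K_{ii}$. Each edge $ij$ gives a candidate with ball $K_{ij}$. We set $s=N-h$ and $\ell=\mu(h+1)$.
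\end{description}

\begin{lemma}\label{lem:base}
In both base elections, each group of at least $s$ voters has at most $\ell$ common candidates. The groups for which equality holds correspond bijectively to the $h$-cliques of $G$.
\end{lemma}

\begin{proof}
In the VR election, the common candidates of a set of edges are the vertices that it does not touch. At least $\mu$ edges touch at least $h$ vertices, with equality exactly for the edge set of an $h$-clique. In the CR election, a group of at least $s$ voters is the complement of a vertex set $Q$ with $|Q|\le h$. It has $\mu|Q|+e(Q)$ common candidates, where $e(Q)\le\mu$ is the number of edges inside $Q$. This is at most $\ell$, with equality exactly if $Q$ is an $h$-clique.
\end{proof}

Let $n_0$ be the number of voters in the base election. In both models we can add \emph{dummy} voters who approve nobody, dummy candidates whom nobody approves, and a \emph{party} of new voters who approve exactly a set of new candidates. To do so, we use faraway points and radius zero.

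\begin{theorem}\label{thm:hard}
For Euclidean 3D-VR elections, as well as for Euclidean 3D-CR elections, \textsc{Cohesive-Group} and \textsc{PD-Failure} are $\np$-complete, \textsc{PD-Verification} and testing EJR are $\conp$-complete, and \textsc{\#Cohesive-Group} is $\sharpp$-complete. This holds even if all positions and radii are given.
\end{theorem}

\begin{proof}
Membership holds for all elections~\cite{ABC17,JF22}. We reduce from \textsc{Clique} and from its counting variant. Take either base election and let $W_0$ be its set of vertex candidates. Every voter approves the same number $\omega$ of them, namely $\omega=N-2$ for VR and $\omega=\mu(N-1)$ for CR. In both cases $\omega\ge\ell$. Let $\ell^*=\omega+1$, and add $\ell^*-\ell$ candidates approved by all base voters. For VR we place them at $p_{N+1}$, and for CR we give them the ball $K_{N+1,N+1}$.

Let $\lambda=n_0+|W_0|$ and $k=\ell^*\lambda$. Add dummy voters so that $n=s\lambda$, and let $W$ consist of $W_0$ and $k-|W_0|$ dummy candidates. Then $\ell^*n/k=s$. By Lemma~\ref{lem:base}, the $\ell^*$-cohesive groups correspond bijectively to the $h$-cliques of $G$. This proves the claims about finding and counting groups.

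Each member of each cohesive group has satisfaction exactly $\ell^*-1$, and a group that is cohesive at a level above $\ell^*$ is also $\ell^*$-cohesive. So the following are equivalent: $G$ has no $h$-clique; $W$ provides EJR; $W$ has perfect PD; no $\ell^*$-cohesive group has average satisfaction below $\ell^*$.
\end{proof}

Corollary~\ref{cor:np} does not extend to three dimensions either, unless $\np=\conp$.

\begin{theorem}
\textsc{PD-Committee} is $\np^\np$-complete for Euclidean 3D-VR elections and for Euclidean 3D-CR elections, even if all positions and radii are given.
\end{theorem}

\begin{proof}
Membership is shown in~\cite{JF22}. We reduce from the following $\np^\np$-complete problem~\cite{Rut94,GW25}: given $G$, $h$, and $b$, is there a set of at most $b$ vertices that meets every $h$-clique of $G$? After discarding trivial instances and adding isolated vertices, we may assume that $2\le h\le N-2$ and $b\le N-2$.

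We first choose $k_0$ and $y$ so that the answer is ``yes'' exactly if some set of $k_0$ base candidates gives average satisfaction at least $y$ to the group of every $h$-clique.

For VR, let $k_0=N-b$ and $y=k_0-2(h-1)/h$. A set of $k_0$ candidates omits a set $B$ of $b$ vertices. The group of an $h$-clique $Q$ then has average satisfaction $k_0-2|Q\setminus B|/h$. This is at least $y$ exactly if $B$ meets $Q$.

For CR, let $k_0=b$ and $y=(b(s-1)+1)/s$. Suppose that a set $B$ of $b$ vertices meets all $h$-cliques, and take one vertex candidate for each member of $B$. The group of an $h$-clique $Q$ has $s$ voters and total satisfaction $b(s-1)+|B\cap Q|\ge ys$. Conversely, suppose that $b$ candidates give every such group total satisfaction above $b(s-1)$. Then, for each $h$-clique $Q$, one of these candidates is approved by the whole group, so its vertex or edge lies in $Q$. Choosing one vertex for each of the $b$ candidates (an endpoint, in the case of an edge) gives a set that meets all $h$-cliques. Note that $y\le k_0+1$ in both models.

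It remains to leave exactly $k_0$ seats to the base election. Let $\lambda=n_0+2k_0+2$, $k=\ell\lambda$, and $\kappa=k-k_0$, so that $\kappa\ge k_0+2\ell$. Add a party with $2s$ voters and $\kappa$ candidates, and add dummy voters so that $n=s\lambda$. Set $f(\ell)=y$, $f(\ell+1)=\kappa$, and $f=0$ elsewhere.

We have $\ell n/k=s$. Each cohesive group lies within the party or within the base election. The party is $(\ell+1)$-cohesive, so a committee with PD $f$ contains all its $\kappa$ candidates. As $\kappa\ge y$, this satisfies all the groups within the party. The other $k_0$ members are base candidates. By Lemma~\ref{lem:base}, the base election contains no $(\ell+1)$-cohesive group, and its $\ell$-cohesive groups are those of the $h$-cliques. So a committee with PD $f$ exists exactly if we started from a ``yes''-instance.
\end{proof}

\section{Conclusions and Future Work}

For Euclidean voter-range and candidate-range elections with known positions, we have found the dimension at which measuring proportionality becomes hard. Computing the PD of a committee, testing EJR, and counting cohesive groups take polynomial time for $d\le2$ and are intractable for $d\ge3$.

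The main question that we leave open is whether the ballots alone suffice for a polynomial-time algorithm in the plane. Our results also do not cover planar elections in which voters and candidates both have individual radii, three-dimensional elections with a common radius, or the verification of proportional justified representation in the plane.

\appendix

\section{Proof of Lemma~\ref{lem:complete}}\label{app}

We use standard properties of maximum VC classes (see, e.g., \cite{GW94}) and include their short proofs. By the Sauer--Shelah lemma, a family of subsets of $\Omega$ with VC dimension at most $d$ has at most $\Phi_d(|\Omega|)$ members. Call it \emph{$d$-maximum} if equality holds. For a family $\mathcal F$ and $e\in\Omega$, define two families on $\Omega\setminus\{e\}$:
\[
 \mathcal F-e=\{X\setminus\{e\}:X\in\mathcal F\},\qquad
 \mathcal F^e=\{X\subseteq\Omega\setminus\{e\}:X\in\mathcal F,\ X\cup\{e\}\in\mathcal F\}.
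\]
Let $\mathcal F$ be $d$-maximum, with $d\ge1$. These two families have VC dimensions at most $d$ and $d-1$, and their sizes sum to $|\mathcal F|$. Since $\Phi_d(M)=\Phi_d(M-1)+\Phi_{d-1}(M-1)$, they are $d$-maximum and $(d-1)$-maximum, respectively.

Let $\M$ be any inclusion-maximal non-alternating family. It shatters no four elements, so by Theorem~\ref{thm:galashin} it is $3$-maximum.

\paragraph{The Sets $B_\tau$.}
For $\tau=\{a,b,c\}$, the family $((\M^a)^b)^c$ is $0$-maximum, so it has a member $X$. The set $B_\tau=X\cup\tau$ has the required property. Given $\M$, we find it by inspecting all members.

\paragraph{Connectivity.}
Call two sets \emph{adjacent} if they differ in one element. We show by induction on $|\Omega|$ that every $3$-maximum family $\mathcal F$ is connected under this relation. The case $|\Omega|\le1$ is clear. Fix $e\in\Omega$. For each $e'\neq e$ we have $\mathcal F^{e'}-e\subseteq(\mathcal F-e)^{e'}$. Both families are $2$-maximum on the same ground set, so they are equal. This means that each adjacent pair in $\mathcal F-e$ comes from an adjacent pair in $\mathcal F$. Two members of $\mathcal F$ with the same image in $\mathcal F-e$ are equal or adjacent. Since $\mathcal F-e$ is connected, so is $\mathcal F$.

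\paragraph{The Algorithm.}
Start with the given family and the empty set, which alternates with nothing. As long as some new set is adjacent to a current member and alternates with no current member, add it. By Theorem~\ref{thm:galashin} there are at most $\Phi_3(|\Omega|)$ additions, and each is found in polynomial time. The final family lies in some inclusion-maximal non-alternating family $\M$. If it were a proper subfamily, then the connectivity of $\M$ would give another set to add. So the algorithm ends with $\M$. \qed

\end{document}
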